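# Sharp Bounds on Variant Specific Challenge Effects in Vaccine Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The challenge subtype effect compares the protection that a vaccine gives against two variants of a pathogen under controlled exposure. Perényi and Stensrud identified it by a ratio of cause-specific hazard ratios, assuming that all individuals meet the variants in the same proportions and have the same relative susceptibility to them. We let both assumptions fail by specified amounts and bound the effect in closed form. The bounds allow unmeasured confounding of exposure and depletion of susceptibles to act together, and they reduce to the earlier formula when both assumptions hold. Under an explicit ceiling on the hazard per interval, they describe the identified set exactly, jointly for any number of variants and times. When the variants are met in common proportions, we characterize the identified set for every observed distribution. We also give a necessary and sufficient condition for the hazard ratio formula to hold in every population, and finite-sample confidence limits.

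## 1. Introduction

A vaccine can protect well against one variant of a pathogen and poorly against another. Sieve analyses assess such differences by comparing variant-specific infection rates between the arms of a trial (Gilbert et al., 1998). These rates mix the response to an exposure with the chance of being exposed. They are also computed in risk sets from which susceptible individuals are gradually removed (Edlefsen, 2014).

Perényi and Stensrud (2024), henceforth PS, addressed these problems by defining the *challenge subtype effect* (CSE). Their main time-to-event result, Proposition 4, equates the CSE with a ratio of cause-specific hazard ratios. It rests on two exact proportionality conditions: neither the mix of variants that a person meets, nor the person's relative susceptibility to them, may depend on unmeasured characteristics. PS left sharp bounds under weaker assumptions to future work. We use the numbering of their August 2024 version and write PS10 for their Assumption 10, and so on.

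The closest work on challenge effects concerns waning. Janvin and Stensrud (2024) gave sharp bounds for a single pathogen, and Perényi et al. (2025) added a test and refined the bounds. Both assume that exposure and outcome have no unmeasured common cause. Ashby et al. (2025) allow such causes, using vaccine-irrelevant infections and an exact equality of biases. There is also a literature on bounding factors for unmeasured confounding (Yanagawa, 1984; Lee, 2011; Ding and VanderWeele, 2016; Chen et al., 2026), from which we take the idea of limiting heterogeneity by ratios. To our knowledge, these results do not give the identified set of the CSE.

In this article we replace the two proportionality conditions by inequalities. Theorem 1 gives the resulting identified set in closed form and contains the formula of PS as the case where the set is a point. Its bounding factor has two classical factors as boundary cases. The bounds are always valid, and they are sharp when hazards per interval are small. For rare infections they remain sharp if the unmeasured characteristics are constant over time (Proposition 1). If only the susceptibility condition is relaxed, we obtain the identified set without any restriction on the hazards (Proposition 2). Finally, Proposition 3 determines exactly which mechanisms make the formula of PS correct in every population.

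### 1.1. Running example: an HIV1 vaccine trial

PS analyzed data constructed to mimic the RV144 trial (Rerks-Ngarm et al., 2009). They estimated a ratio of hazard ratios of 0.423 for viruses matched versus mismatched to the vaccine. Immune responses differ between individuals, so exact proportionality of susceptibilities is doubtful. We ask what this ratio says about the CSE when proportionality is only approximate.

## 2. Data structure and preliminary assumptions

Consider iid participants randomized to vaccine ($A=1$) or placebo ($A=0$) and followed over intervals $k=1,\dots,K$. There are $J\ge2$ variants. The unmeasured variable $E_k\in\{0,\dots,J\}$ records the variant met in interval $k$, with $0$ for no exposure. The variable $Y_k\in\{0,\dots,J\}$ records the variant of the first infection if it has occurred by the end of interval $k$, and is $0$ otherwise. We set $Y_0=0$, and $E_k=0$ after an infection.

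We observe $(A,Y_1,\dots,Y_K)$. For $j\geq 1$ write
$$
h_{ajk}=\mathbb P(Y_k=j\mid Y_{k-1}=0,A=a),\quad F_{ak}=\mathbb P(Y_{k-1}\ne0\mid A=a),\quad f_{ajk}=(1-F_{ak})h_{ajk}.
$$
Throughout, $h_{ajk}>0$ and $\sum_jh_{ajk}<1$. Let $Y_k^{a,j}$ be the potential outcome under treatment $a$, isolation before interval $k$, and exposure to variant $j$ in interval $k$.

**Assumption 1** (Exposure necessity and no cross-infectivity). If $Y_{k-1}=0$ and $Y_k=j\neq0$, then $E_k=j$.

**Assumption 2** (Latent exchangeability). For each $k$ there is a possibly unmeasured variable $V_k$, independent of $A$, such that for all $a,j$, whenever the left side is defined,
$$
\mathbb P(Y_k=j\mid Y_{k-1}=0,E_k=j,A=a,V_k=v)=\mathbb P(Y_k^{a,j}=j\mid V_k=v)=:q_{ajk}(v).
$$

PS derive these statements from PS7–PS9 in the proof of their Proposition 3, with $V_k$ equal to their unmeasured common causes $(U,Z)$. We also allow $V_k$ to change with time.

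We call $q_{ajk}$ the *susceptibility*. Define the survival and exposure probabilities
$$
s_{ak}(v)=\mathbb P(Y_{k-1}=0\mid A=a,V_k=v),\qquad \pi_{ajk}(v)=\mathbb P(E_k=j\mid Y_{k-1}=0,A=a,V_k=v).
$$
Conditions on $\pi_{ajk}(v)$ are imposed only where $s_{ak}(v)>0$.

## 3. Estimands

**Definition 1** (Challenge subtype effect). With $\mu_{ajk}=\mathbb P(Y_k^{a,j}=j)$, the CSE of variant $i$ versus $j$ and its observed counterpart are
$$
CSE_k(i,j)=\frac{\mu_{1ik}/\mu_{0ik}}{\mu_{1jk}/\mu_{0jk}},\qquad R_k(i,j)=\frac{h_{1ik}/h_{0ik}}{h_{1jk}/h_{0jk}}.
$$

For $K=1$, the CSE is the marginal effect with intervened exposure of PS, so our results also cover that time-fixed estimand. Assumptions 1 and 2 give
$$
\mu_{ajk}=\mathbb E[q_{ajk}],\qquad f_{ajk}=\mathbb E[s_{ak}\pi_{ajk}q_{ajk}],\qquad 1-F_{ak}=\mathbb E[s_{ak}],\tag{1}
$$
where expectations are over $V_k$. Thus a challenge trial averages susceptibility over everyone, whereas a field trial weights it by survival and exposure.

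**Definition 2** (Compatibility). A positive array $\theta=(\theta_{jk})$ is *compatible* with an observed distribution if some causal model satisfies the assumptions in force, generates that distribution, and has $CSE_k(i,j)=\theta_{ik}/\theta_{jk}$ for all $i,j,k$.

## 4. Partial identification of the CSE

### 4.1. Relaxation of the proportionality conditions

Let $\Lambda\in[1,\infty)$ and $\Delta,\Gamma,M\in[1,\infty]$. An infinite value means that the corresponding condition is not imposed. The following inequalities are required for all values of the indices and arguments.

**Assumption 3** (Bounded variation in the variant mix).
$$\pi_{aik}(v)\,\pi_{a'jk}(v')\le\Lambda\,\pi_{ajk}(v)\,\pi_{a'ik}(v').$$

**Assumption 4** (Bounded variation in relative susceptibility).
$$q_{aik}(v)\,q_{ajk}(v')\le\Delta\,q_{ajk}(v)\,q_{aik}(v').$$

Assumption 3 says that the odds of meeting variant $i$ rather than $j$ differ by at most a factor $\Lambda$ between any two participants at risk. Assumption 4 places a similar limit on relative susceptibility within an arm.

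The scaled new infection condition PS11 gives $\Delta=1$. The exposure ratio condition PS10 gives $\Lambda=1$ when it is combined with the independence of $A$ and $E_k$ given $(Y_{k-1}=0,U,Z)$. PS use this independence in their proof, although it is not among PS7–PS11. The next remark shows why Assumption 3 must compare the two arms.

**Remark 1.** The graph of PS permits an unmeasured cause $W$ of the exposures only. Let $J=K=2$, let $U,Z$ be constant, and let $W$ be uniform on $\{1,2\}$. An exposure to either variant infects with probability $1$ under placebo and $1/2$ under vaccine, independently across intervals. In interval 1, individuals with $W=1$ meet each variant with probability $1/3$, and the others are unexposed. In interval 2, uninfected individuals meet variant $W$ with probability $1/2$ and are otherwise unexposed.

Exposure and outcome are unconfounded, PS10 and PS11 hold trivially, and $CSE_2(1,2)=1$. However, $f_{a12}/f_{a22}$ equals the probability that an individual with $W=1$ escapes infection in interval 1. This is $2/3$ under vaccine and $1/3$ under placebo, so $R_2(1,2)=2$. The additional independence is therefore needed for the formula of PS. Our assumptions cover this example with $\Lambda=2$ and $\Delta=1$.

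The last assumption lets an investigator add knowledge about overall heterogeneity. PS impose no such restriction, which corresponds to $\Gamma=M=\infty$.

**Assumption 5** (Bounded selection).

(a) $\pi_{ajk}(v)\le\Gamma\,\pi_{ajk}(v')$.

(b) $\mathbb E[(1-s_{ak})q_{ajk}]\le M F_{ak}\,\mu_{ajk}$.

Part (a) limits differences in the probability of exposure within an arm. Part (b) says that those already infected would, had they been isolated, be on average at most $M$ times as susceptible as the population. It holds if no value of $q_{ajk}$ exceeds $M$ times the mean, and hence whenever all $\mu_{ajk}\geq1/M$. It implies that $\mathbb E[s_{ak}q_{ajk}]\ge\sigma_{ak}\mu_{ajk}$, where
$$
\sigma_{ak}=\max\{0,\,1-MF_{ak}\},\qquad \sigma_{a1}=1.
$$

### 4.2. The identified set

**Definition 3** (Bounding factor). For finite $\Gamma,\Delta\ge1$ and $\sigma\in[0,1]$, let
$$
B(\Gamma,\Delta,\sigma)=
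\begin{cases}
\dfrac{\Delta}{1+\sigma(\Delta-1)}, & \text{if }\sigma\{1+\Delta(\Gamma-1)\}\le1,\\[3mm]
\left[\dfrac{\Gamma\Delta-1}{\sqrt{(\Gamma-1)\{\Gamma\Delta-1-\sigma(\Delta-1)\}}+(\Delta-1)\sqrt{\sigma\Gamma}}\right]^2, & \text{otherwise.}
\end{cases}
$$
Set $B(\infty,\Delta,\sigma)=\Delta$ and $B(\Gamma,\infty,\sigma)=\Gamma/\sigma$. Finally, let
$$
C_k=\Lambda\,B(\Gamma,\Delta,\sigma_{0k})\,B(\Gamma,\Delta,\sigma_{1k}).
$$

**Theorem 1** (Identified set of the CSE). *Suppose Assumptions 1–5 hold.*

*(i) For all $i,j,k$,*
$$
R_k(i,j)/C_k\ \le\ CSE_k(i,j)\ \le\ C_k\,R_k(i,j).\tag{2}
$$

*(ii) Let the four parameters be finite. Suppose that, for all $a,j,k$, the observed distribution has $\sigma_{ak}>0$ and*
$$
(J+1)\,\Gamma\sqrt\Lambda\,\max\{2,\,M/\sigma_{ak}\}\,h_{ajk}\le1.\tag{3}
$$
*Then $\theta$ is compatible if and only if $\theta_{ik}/\theta_{jk}\le C_kR_k(i,j)$ for all $i,j,k$. When $\Lambda=1$, each such $\theta$ is attained by a blinded trial, meaning one with $\pi_{0jk}=\pi_{1jk}$.*

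All proofs are in the Appendix. Condition (3) concerns the hazard in a single interval, so it is mild when intervals are short. It keeps the probabilities in the attaining models below one; see Sjölander (2020) for the corresponding issue with the E-value. It does not involve $\Delta$. Letting $\Delta\to\infty$ therefore shows that, under (3), the bounds cannot be improved when Assumption 4 is dropped.

Two boundary values of $B$ are known. The value
$$B(\Gamma,\Delta,1)=\left(\frac{\sqrt{\Gamma\Delta}+1}{\sqrt\Gamma+\sqrt\Delta}\right)^2$$
is the factor of Yanagawa (1984) and Lee (2011). The value $B(1,\Delta,\sigma)$ is the factor of Ding and VanderWeele (2016) with arguments $\Delta$ and $1/\sigma$. Definition 3 gives the exact worst case when confounding and depletion act together.

Part (ii) is a joint statement, so contrasts over time inherit sharp bounds. For $k\ne k'$, the ratio $CSE_k/CSE_{k'}$ can take exactly the values within a factor $C_kC_{k'}$ of $R_k/R_{k'}$. If the CSE of a pair of variants is assumed constant over time, its identified set is $[\max_kR_k/C_k,\ \min_kC_kR_k]$.

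**Remark 2.** Part (i) also holds without Assumption 5(b) if $\sigma_{ak}$ is replaced by $\min_jf_{ajk}/(f_{ajk}+F_{ak})$. Indeed, $\mathbb E[s_{ak}q_{ajk}]\ge f_{ajk}$ and $\mathbb E[(1-s_{ak})q_{ajk}]\le F_{ak}$. This worst-case treatment of earlier infections is due to Janvin and Stensrud (2024).

### 4.3. Time-constant unmeasured causes

The models used to prove Theorem 1(ii) let $V_k$ change with $k$. One might hope for narrower bounds when a single baseline variable serves at all times, as in PS. For rare infections this does not happen.

**Proposition 1.** *Fix $J$ and finite $\Lambda,\Delta,\Gamma,M$ with $\Gamma>1$. There is an $\varepsilon>0$, not depending on $K$, with the following property. If $\mathbb P(Y_K\ne0\mid A=a)\le\varepsilon$ in both arms, the conclusions of Theorem 1(ii) hold with $V_1=\dots=V_K$ required to be one finite-valued variable.*

### 4.4. Arbitrary hazards

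When $\Lambda=1$, three classes of individuals per arm describe the identified set for every observed distribution. Write $\|\cdot\|$ for the maximum norm.

**Proposition 2.** *Let Assumptions 1–5 hold with $\Lambda=1$ and $\Delta,\Gamma,M\in[1,\infty]$. Then $\theta$ is compatible if and only if, for each $k$, there are a probability vector $p$ and vectors $u_a,l_a,d_a\in[0,\infty)^J$, $a=0,1$, such that, with $m_a=u_a+l_a+d_a$,*
$$
\begin{gathered}
p_j(u_{aj}+l_{aj}/\Gamma)=f_{ajk},\qquad \|u_a\|+\|l_a\|\le1-F_{ak},\qquad \|d_a\|\le F_{ak},\\
d_{aj}\le MF_{ak}m_{aj},\qquad z_iz'_j\le\Delta z_jz'_i\quad\text{for all }z,z'\in\{u_a,l_a,d_a\},
\end{gathered}\tag{4}
$$
*and $\theta_{jk}$ is proportional in $j$ to $m_{1j}/m_{0j}$. An inequality with an infinite parameter is omitted.*

*In particular, for $J=2$ and $\Gamma=M=\infty$, the sharp upper bound on $CSE_k(1,2)$ is*
$$
\max_p\ \rho\Big(\frac{f_{11k}}{p_1},\frac{f_{12k}}{p_2}\Big)\,\rho\Big(\frac{f_{02k}}{p_2},\frac{f_{01k}}{p_1}\Big),\qquad
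\rho(g,g')=\frac{g+n\min\{1,\Delta g/g'\}}{g'+n\min\{1,g'/(\Delta g)\}}.
$$
*Here $n=1-\max\{g,g'\}$, and the maximum is over probability vectors with $p_j\ge\max_ah_{ajk}$. Interchanging the variants gives the reciprocal of the sharp lower bound.*

The last case weakens PS11 and adds no other restriction.

## 5. Point identification

**Corollary 1.** *Under Assumptions 1–4 with $\Lambda=\Delta=1$, $CSE_k(i,j)=R_k(i,j)$ for all $i,j,k$. Under the conditions of Theorem 1(ii), and for $i\neq j$, the only other case in which $CSE_k(i,j)$ is point identified is $k=1$ with $\Lambda=\Gamma=1$.*

The first statement is the formula of PS, here allowing treatment to affect the overall probability of exposure. The formula can also hold for reasons that our four parameters do not express. The next result lists all reasons that do not depend on the composition of the population.

**Proposition 3.** *Let Assumptions 1 and 2 hold. Fix $k$ and $i\ne j$, drop the index $k$, and suppose that the functions $s_a,\pi_{al},q_{al}$ are strictly positive for $l\in\{i,j\}$. Put $w_{al}=s_a\pi_{al}q_{al}$. Holding these functions fixed, $CSE_k(i,j)=R_k(i,j)$ for every distribution of $V_k$ if and only if the entries of*
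$$
(q_{1i},\,q_{0j},\,w_{1j},\,w_{0i})\qquad\text{and}\qquad(q_{1j},\,q_{0i},\,w_{1i},\,w_{0j})
$$
*can be matched one-to-one so that matched functions are proportional and the four proportionality constants have product one.*

The condition on the constants is automatic in a blinded trial, because the two lists then have the same pointwise product. The assumptions of PS match the lists in the order written, which is one of 24 possibilities.

Another matching applies in the first interval of a blinded trial when $q_{1l}\propto q_{0l}$ for both variants. This is the familiar leaky vaccine model (Gilbert et al., 1998). There are also mixed cases. In the same setting, it suffices that $q_{1i}\propto q_{0i}$ and that exposure to variant $j$ is homogeneous. Then both PS10 and PS11 may fail.

## 6. Testing and estimation

Fix $i\ne j$ and suppose that follow-up is complete. For each $k$, form the $2\times2$ table of new infections by arm and by variant $i$ or $j$. Let $T$ be the total number of variant $i$ infections in the vaccine arm.

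Let $T_\psi$ be a sum of independent noncentral hypergeometric variables with the margins of these tables and common odds ratio $\psi$. The usual exact conditional limits (Gart, 1970) are
$$
\psi_L=\inf\{\psi:\mathbb P(T_\psi\ge T)>\alpha/2\},\qquad \psi_U=\sup\{\psi:\mathbb P(T_\psi\le T)>\alpha/2\},
$$
where the data are held fixed. Let $\widehat C$ be $C_k$ with $F_{ak}$ replaced by an exact upper confidence limit of level $1-\beta/2$ for $\mathbb P(Y_K\ne0\mid A=a)$.

**Proposition 4.** *Under Assumptions 1–5, for every sample size, with probability at least $1-\alpha-\beta$,*
$$
\max_kCSE_k(i,j)\ge\psi_L/\widehat C\qquad\text{and}\qquad\min_kCSE_k(i,j)\le\widehat C\psi_U.
$$

In particular, $[\psi_L/\widehat C,\ \widehat C\psi_U]$ is a confidence interval for a time-constant CSE, even if $R_k$ varies with $k$. Rejecting when it excludes one is a valid test of the hypothesis that $CSE_k=1$ at all times.

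## 7. Effects of the ALVAC/AIDSVAX vaccine

We illustrate the bounds with the summaries reported by PS. Their synthetic data contain 110 infections among 15,955 participants. With arms of about equal size, $0.015$ is a conservative value for every $F_{ak}$. We take $\Lambda=1$ and $M=10$, which gives $\sigma_{ak}=0.85$, and we disregard loss to follow-up.

| | $\Gamma=1$ | $\Gamma=2$ | $\Gamma=4$ | $\Gamma=10$ | $\Gamma=\infty$ |
|---|---|---|---|---|---|
| $\Delta=1$ | 1 | 1 | 1 | 1 | 1 |
| $\Delta=2$ | 1.17 | 1.38 | 1.69 | 2.15 | 4 |
| $\Delta=4$ | 1.27 | 1.83 | 2.75 | 4.45 | 16 |
| $\Delta=\infty$ | 1.38 | 5.54 | 22.1 | 138 | $\infty$ |

*Table 1. The factor $C_k$ for $\Lambda=1$ and $\sigma_{0k}=\sigma_{1k}=0.85$.*

At the estimate $\widehat R_k=0.423$, the upper bound is below one when $C_k<2.36$. Hence the estimated direction of the effect withstands twofold variation in relative susceptibility combined with tenfold variation in exposure. For $\Gamma=4$, the bounds are $[0.25,0.71]$ when $\Delta=2$, and $[0.02,9.4]$ when the susceptibilities to the two variants are left unrelated. These numbers ignore sampling error, which is considerable with 110 infections.

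## 8. Discussion

The ratio of cause-specific hazard ratios remains informative about the CSE without exact proportionality. The two conditions play different roles. Variation in relative susceptibility causes bias only through unequal exposure or depletion. Variation in the variant mix enters the bounds in full.

Some limitations remain. The four parameters must come from subject-matter knowledge. When $\Lambda>1$ and (3) fails, we have proved that (2) is valid but not that it is sharp. Further restrictions, such as a vaccine that harms no one, might give narrower sets.

## Appendix: Proofs

### A.1. Two lemmas

For finite $\Gamma,\Delta$ define
$$
G(y;\Gamma,\Delta,\sigma)=\frac{1+(\Gamma\Delta-1)y}{\{1+(\Gamma-1)y\}\{1+\sigma(\Delta-1)y\}},\qquad 0\le y\le1.
$$

**Lemma 1.** $B(\Gamma,\Delta,\sigma)=\max_{0\le y\le1}G(y;\Gamma,\Delta,\sigma)$.

*Proof.* If $\Delta=1$, both sides equal one. If $\Gamma=1$ or $\sigma=0$, then $G$ is nondecreasing, and $G(1)=\Delta/\{1+\sigma(\Delta-1)\}$ as required.

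Otherwise put $z=1+(\Gamma\Delta-1)y\in[1,\Gamma\Delta]$ and $\chi=\Gamma\Delta-1-\sigma(\Delta-1)$. Substitution gives
$$
\frac{(\Gamma\Delta-1)^2}{G}=(\Gamma-1)\chi+\sigma\Gamma(\Delta-1)^2+(\Delta-1)\Big\{\frac{\Gamma\chi}{z}+\sigma(\Gamma-1)z\Big\}.
$$
The right side is convex on $z>0$. Its minimum is $\{\sqrt{(\Gamma-1)\chi}+(\Delta-1)\sqrt{\sigma\Gamma}\}^2$, attained at
$$
z_*=\sqrt{\frac{\Gamma\chi}{\sigma(\Gamma-1)}}.\tag{5}
$$
Since $\chi\ge\Delta(\Gamma-1)$, we have $z_*>1$. Moreover, $z_*<\Gamma\Delta$ is equivalent to
$$
\Gamma\Delta-1<\sigma\{\Gamma\Delta^2(\Gamma-1)+\Delta-1\}=\sigma(\Gamma\Delta-1)\{1+\Delta(\Gamma-1)\}.
$$
This is the second case of Definition 3. In the remaining case $G$ is maximized at $y=1$. ∎

**Lemma 2.** *Let $s,x,q,q'$ be bounded nonnegative functions of a random variable $V$, with $s\le1$ and $\mathbb E[sxq],\mathbb E[sxq']>0$. Suppose that*

- *$x(v)\le\Gamma x(v')$ whenever $s(v),s(v')>0$;*
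- *$q(v)q'(v')\le\Delta q'(v)q(v')$ for all $v,v'$;*
- *$\mathbb E[sq]\ge\sigma\mathbb E[q]$.*

*Then*
$$
\frac{\mathbb E[q]}{\mathbb E[q']}\cdot\frac{\mathbb E[sxq']}{\mathbb E[sxq]}\le B(\Gamma,\Delta,\sigma).\tag{6}
$$

*Proof.* The left side is unchanged by rescaling $x$ or $q'$. If $\Gamma<\infty$, we may thus take $1\le x\le\Gamma$ on $\{s>0\}$. Then $\mathbb E[sxq']\le\Gamma\mathbb E[q']$ and $\mathbb E[sxq]\ge\sigma\mathbb E[q]$, which settles the case $\Delta=\infty$.

Let $\Delta<\infty$. The second hypothesis shows that $q$ and $q'$ vanish together. After rescaling, $q'=rq$ with $r=1+(\Delta-1)\varphi$ and $0\le\varphi\le1$. Hence the left side of (6) is at most $\Delta$, which settles the case $\Gamma=\infty$.

Now let both parameters be finite. Write $\mathbb E_*[g]=\mathbb E[sqg]/\mathbb E[sq]$ and $y=\mathbb E_*[\varphi]$. First,
$$
\frac{\mathbb E[q']}{\mathbb E[q]}\ge1+(\Delta-1)\frac{\mathbb E[sq\varphi]}{\mathbb E[q]}\ge1+\sigma(\Delta-1)y.
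$$
Second, $\mathbb E_*[x\varphi]\le\Gamma y$ and $\mathbb E_*[x(1-\varphi)]\ge1-y$, so
$$
\frac{\mathbb E[sxq']}{\mathbb E[sxq]}=1+\frac{(\Delta-1)\mathbb E_*[x\varphi]}{\mathbb E_*[x\varphi]+\mathbb E_*[x(1-\varphi)]}\le\frac{1+(\Gamma\Delta-1)y}{1+(\Gamma-1)y}.
$$
The left side of (6) is therefore at most $G(y;\Gamma,\Delta,\sigma)$, and Lemma 1 applies. ∎

### A.2. Proof of Theorem 1(i)

Fix $i,j,k$ and drop $k$. By Assumption 3 and positivity of the hazards, $\pi_{ai}$ and $\pi_{aj}$ vanish together. Let $\lambda$ be the infimum of $\pi_{ai}(v)/\pi_{aj}(v)$ over both arms and all $v$ where the ratio is defined. Assumption 3 gives $\lambda>0$ and
$$\lambda\pi_{aj}\le\pi_{ai}\le\Lambda\lambda\pi_{aj}.$$
Use the lower inequality in arm 1 and the upper inequality in arm 0. By (1),
$$
\frac{CSE(i,j)}{R(i,j)}=\frac{\mu_{1i}f_{1j}}{\mu_{1j}f_{1i}}\cdot\frac{\mu_{0j}f_{0i}}{\mu_{0i}f_{0j}}
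\le\Lambda\cdot\frac{\mathbb E[q_{1i}]\,\mathbb E[s_1\pi_{1j}q_{1j}]}{\mathbb E[q_{1j}]\,\mathbb E[s_1\pi_{1j}q_{1i}]}\cdot\frac{\mathbb E[q_{0j}]\,\mathbb E[s_0\pi_{0j}q_{0i}]}{\mathbb E[q_{0i}]\,\mathbb E[s_0\pi_{0j}q_{0j}]}.
$$
Lemma 2 with $x=\pi_{aj}$ bounds the last two fractions by $B(\Gamma,\Delta,\sigma_1)$ and $B(\Gamma,\Delta,\sigma_0)$. This is the upper bound. Interchanging $i$ and $j$ gives the lower bound. ∎

### A.3. Proof of Theorem 1(ii)

Necessity is part (i). Let $\theta$ satisfy the stated inequalities.

*Step 1: constants.* Fix $k$, drop it from the notation, and write $B_a=B(\Gamma,\Delta,\sigma_a)$. The numbers $\theta_jh_{0j}/h_{1j}$ lie within a factor $C=\Lambda B_0B_1$ of one another. Hence there are $t_j\in[0,1]$ with $\theta_j\propto C^{t_j}h_{1j}/h_{0j}$. Put
$$
b_{0j}=B_0^{t_j},\qquad b_{1j}=B_1^{1-t_j},\qquad e_{0j}=\frac{\Lambda^{(t_j-1)/2}}{(J+1)\Gamma},\qquad e_{1j}=\frac{\Lambda^{-t_j/2}}{(J+1)\Gamma}.
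$$
Then $\Gamma\sum_je_{aj}<1$ and $e_{aj}\ge e_*:=1/\{(J+1)\Gamma\sqrt\Lambda\}$.

Let $y_a$ maximize $G(\cdot;\Gamma,\Delta,\sigma_a)$. The map $r\mapsto G(y_a;\Gamma,r,\sigma_a)$ is continuous, with value $1$ at $r=1$ and $B_a$ at $r=\Delta$. Choose $r_{aj}\in[1,\Delta]$ at which it equals $b_{aj}$, and put
$$
c_{aj}=\frac{f_{aj}}{e_{aj}\sigma_a(1-y_a+\Gamma r_{aj}y_a)}.\tag{7}
$$

*Step 2: a sufficient configuration.* Suppose that in each arm $a$ there are disjoint sets $H$ and $L$ of latent values with these properties:

- On $H$, $s_a=1$ and $\pi_{aj}=\Gamma e_{aj}$. Elsewhere $\pi_{aj}=e_{aj}$.
- The vector $(q_{aj}(v))_j$ is a nonnegative multiple of $(c_{aj}r_{aj})_j$ on $H$, a nonnegative multiple of $(c_{aj})_j$ on $L$, and zero elsewhere.
- The following identities hold:
$$
\mathbb E[q_{aj}1_H]=\sigma_ay_ac_{aj}r_{aj},\quad \mathbb E[s_aq_{aj}1_L]=\sigma_a(1-y_a)c_{aj},\quad \mathbb E[(1-s_a)q_{aj}1_L]=(1-\sigma_a)c_{aj}.\tag{8}
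$$

Then (7) and (8) give $\mathbb E[s_a\pi_{aj}q_{aj}]=f_{aj}$, so the observed infection probabilities in this interval are reproduced. Summing the three identities gives
$$
\mu_{aj}=c_{aj}\{1+\sigma_a(r_{aj}-1)y_a\}=\frac{f_{aj}}{e_{aj}b_{aj}\,\sigma_a\{1+(\Gamma-1)y_a\}}.
$$
Consequently, as functions of $j$,
$$
\frac{\mu_{1j}}{\mu_{0j}}\propto\frac{h_{1j}}{h_{0j}}\cdot\frac{e_{0j}b_{0j}}{e_{1j}b_{1j}}\propto\frac{h_{1j}}{h_{0j}}\,C^{t_j}\propto\theta_j.
$$

The cross ratios in Assumption 3 equal $1$ or $\Lambda^{\pm(t_i-t_j)}$. Those in Assumption 4, where defined, equal $1$ or $(r_{ai}/r_{aj})^{\pm1}$. Thus both assumptions hold, as does Assumption 5(a). Assumption 5(b) holds because $(1-\sigma_a)c_{aj}=MF_ac_{aj}\le MF_a\mu_{aj}$.

*Step 3: one model for all intervals.* Let $\xi_k,\epsilon_k,\eta_k$, $k=1,\dots,K$, be independent uniform variables on $(0,1)$, independent of $A$. Put
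$$V_k=(\xi_1,\dots,\xi_k,\ \epsilon_1,\dots,\epsilon_{k-1},\ \eta_1,\dots,\eta_{k-1}).$$
For an uninfected individual in arm $a$, use $\epsilon_k$ to draw $E_k=j$ with probability $\Gamma e_{ajk}$ if $\xi_k\le1/2$, and with probability $e_{ajk}$ otherwise. After a natural or imposed exposure to $j$, infection by $j$ occurs exactly when $\eta_k\le q_{ajk}(V_k)$. Assumptions 1 and 2 hold for any choice of the functions $q_{ajk}$ with values in $[0,1]$.

We define these functions recursively. Suppose that the observed distribution has been reproduced before interval $k$. The outcome $Y^a_{k-1}$ under treatment $a$ and natural exposure is a function of $V_k$ that does not involve $\xi_k$. It is nonzero with probability $F_{ak}$. Dropping $a$ and $k$ from the constants, set
$$
q_j=\begin{cases}
2\sigma y\,c_jr_j/(1-F), & Y^a_{k-1}=0,\ \xi_k\le1/2,\\
2\sigma(1-y)c_j/(1-F), & Y^a_{k-1}=0,\ \xi_k>1/2,\\
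Mc_j, & Y^a_{k-1}\ne0.
\end{cases}
$$
By (7), the first two values are at most $2h_j/e_*$ and the third is at most $Mh_j/(\sigma e_*)$. All are at most one by (3).

Take $H$ to be the first class and $L$ the union of the other two. Then (8) holds, and Step 2 completes the induction. If $\Lambda=1$, then $e_{0jk}=e_{1jk}$, so exposure follows the same rule in both arms. ∎

### A.4. Proof of Proposition 1

We use the constants of Step 1 and build the configuration of Step 2 with a single variable $V$. Take $\varepsilon\le1/(8M)$, so that $\sigma_{ak}\ge7/8$.

We may also assume that all $y_{ak}\le1/2$. If $\Delta=1$, choose $y_{ak}=0$. If $\Delta>1$, then by (5) the maximizer tends to $1/(\sqrt{\Gamma\Delta}+1)<1/2$ as $\sigma\to1$, so it suffices to reduce $\varepsilon$.

Put $\delta=1/(32M\Gamma\Delta)$ and $\bar f_{ak}=\sum_jf_{ajk}$. For each $a$ and $k$, let $V$ take each of three values $H_{ak},N_{ak},D_{ak}$ with probability $\delta\bar f_{ak}/\sum_{k'}\bar f_{ak'}$. These probabilities sum to $6\delta<1$. The remaining mass is placed on a value that is never susceptible.

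In interval $k$ and arm $a$, the exposure probabilities are $\Gamma e_{ajk}$ on $H_{0k}$ and $H_{1k}$, and $e_{ajk}$ elsewhere. Exposures and infections are drawn with independent errors as in Step 3. This rule is the same in both arms if $\Lambda=1$. In arm $a$, only values with index $a$ are ever susceptible, so we fix $a$ and drop it.

Let $S_k=1-4MF_k\ge1/2$. We maintain the following induction hypothesis: at the start of interval $k$, for all $k'\ge k$, survival is $1$ on $H_{k'}$ and $N_{k'}$, and is $S_k$ on $D_{k'}$. It holds for $k=1$. In interval $k$, take $H=\{H_k\}$ and $L=\{N_k,D_k,\dots,D_K\}$, and set the susceptibility to zero elsewhere.

On each $D_{k'}$ with $k'>k$, put
$$
q_j=\nu c_j,\qquad \nu=\frac{4M\bar f_k}{S_k\sum_je_jc_j}.
$$
Survival on these values then falls from $S_k$ to $S_k-4M\bar f_k=S_{k+1}$, which preserves the hypothesis. By (7), $\bar f_k\le\Gamma\Delta\sum_je_jc_j$. Hence these values contribute $\zeta c_j$ to $\mathbb E[sq_j]$, where
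$$\zeta\le\delta S_k\nu\le4M\Gamma\Delta\,\delta=1/8.$$

Define $q_j$ on the three remaining values by
$$
\mathbb E[sq_j1_{D_k}]=(S_k/4-\zeta)c_j,\qquad \mathbb E[q_j1_{N_k}]=\{\sigma(1-y)-S_k/4\}c_j,\qquad \mathbb E[q_j1_{H_k}]=\sigma yc_jr_j.
$$
These quantities are nonnegative, because $1/8\le S_k/4\le1/4$ and $\sigma(1-y)\ge7/16$. The first two identities in (8) hold by construction. The third holds because
$$
\mathbb E[(1-s)q_j1_L]=\frac{1-S_k}{S_k}\cdot\frac{S_k}{4}\,c_j=MF_kc_j.
$$

It remains to check that $q_j\le1$. By (7), $c_j\le2\bar f_k/e_*$. Each of $H_k,N_k,D_k$ has probability at least $\delta\bar f_k/\varepsilon$, so $q_j\le2\Delta\varepsilon/(\delta e_*)$ there. The same bound holds on the other values in $L$, since $\nu\le1/(4\delta)$ and $\bar f_k\le\varepsilon$. Thus it suffices that $\varepsilon\le\delta e_*/(2\Delta)$. None of the requirements on $\varepsilon$ involves $K$. ∎

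### A.5. Proof of Proposition 2

*Necessity.* Fix $k$. Since $\Lambda=1$, we have $\pi_{aj}(v)=p_jx_a(v)$ for one probability vector $p$, where $x_a(v)\le1$ is the total probability of exposure. Let $\bar x_a=\sup x_a\in(0,1]$. By Assumption 5(a), $x_a/\bar x_a=\omega_a+(1-\omega_a)/\Gamma$ for some function $\omega_a$ with values in $[0,1]$. Put
$$
u_{aj}=\bar x_a\mathbb E[s_a\omega_aq_{aj}],\qquad l_{aj}=\bar x_a\mathbb E[s_a(1-\omega_a)q_{aj}],\qquad d_{aj}=\bar x_a\mathbb E[(1-s_a)q_{aj}].
$$
The first line of (4) follows from (1) and $\bar x_aq_{aj}\le1$. Since $m_{aj}=\bar x_a\mu_{aj}$, the bound on $d_{aj}$ is Assumption 5(b), and $m_{1j}/m_{0j}\propto\theta_j$. The last inequality follows by integrating Assumption 4 over $v$ and $v'$ against the relevant nonnegative weights.

*Sufficiency.* Use the recursive model of Step 3 with different classes. In arm $a$, use $\xi_k$ to split $\{Y^a_{k-1}=0\}$ into two classes of probabilities $\|u_a\|$ and $1-F_{ak}-\|u_a\|$, with exposure vectors $p$ and $p/\Gamma$. The third class is $\{Y^a_{k-1}\ne0\}$.

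On the three classes, let the susceptibility vectors be $u_a$, $l_a$ and $d_a$, each divided by the probability of its class. A class of probability zero has a zero vector and is omitted. By (4), all susceptibilities are at most one, Assumptions 3–5 hold, and the $f_{ajk}$ are reproduced. Finally, $\mu_{ajk}=m_{aj}$.

*The special case.* Let $J=2$ and $\Gamma=M=\infty$. Given $p$, we have $u_{aj}=f_{ajk}/p_j$, and (4) is feasible exactly when $p_j\ge\max_ah_{ajk}$ for both $j$. The two arms can then be optimized separately.

Drop $a$, and put $z=l+d$, $n=1-\|u\|$ and $b=\Delta u_1/u_2$. The constraints imply $\|z\|\le n$ and $z_2\ge z_1/b$. Hence
$$\frac{m_1}{m_2}\le\frac{u_1+z_1}{u_2+z_1/b},\qquad z_1\le n\min\{1,b\}.$$
The fraction is nondecreasing in $z_1$ because $b\ge u_1/u_2$. Thus $m_1/m_2\le\rho(u_1,u_2)$.

Equality is attained at $z=n(\min\{1,b\},\min\{1,1/b\})$, with $d=(F/n)z$ and $l=z-d$; if $n=0$, take $l=d=0$. Apply this in arm 1, and with the variants interchanged in arm 0. Maximizing over $p$ gives the formula. ∎

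### A.6. Proof of Corollary 1

Since $B(\Gamma,1,\sigma)=1$, the first statement follows from (2). Under the conditions of Theorem 1(ii), point identification is equivalent to $C_k=1$.

We have $G(0)=1$ and $G'(0)=(\Delta-1)(\Gamma-\sigma)$. Hence $B>1$ unless $\Delta=1$ or $\Gamma=\sigma=1$, and in both of these cases $G\equiv1$. As the hazards are positive, $\sigma_{ak}=1$ only for $k=1$. ∎

### A.7. Proof of Proposition 3

Call the two lists $(g_1,\dots,g_4)$ and $(g'_1,\dots,g'_4)$. By (1), $CSE_k(i,j)=R_k(i,j)$ is equivalent to
$$\prod_{m=1}^4\mathbb E[g_m]=\prod_{m=1}^4\mathbb E[g'_m].$$
This proves sufficiency.

Conversely, suppose that the identity holds for every distribution, and let $\mathcal S$ be a nonempty finite set of latent values. By homogeneity,
$$
\prod_{m=1}^4\sum_{v\in\mathcal S}g_m(v)X_v=\prod_{m=1}^4\sum_{v\in\mathcal S}g'_m(v)X_v
$$
for all positive $X_v$, and hence as polynomials. Nonzero linear forms are irreducible. By unique factorization, some matching makes the functions proportional on $\mathcal S$.

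If each of the 24 matchings failed on the whole latent space, each would fail on some set of two points. Taking $\mathcal S$ to be the union of these sets gives a contradiction. So one matching works everywhere. Evaluating the identity at a point mass shows that its constants have product one. ∎

### A.8. Proof of Proposition 4

Condition on the arm sizes, the counts of all other variants in each arm and interval, and the margins of the $K$ tables. The counts within each arm are multinomial. The conditional likelihood therefore factorizes into independent noncentral hypergeometric distributions with odds ratios
$$\frac{f_{1ik}f_{0jk}}{f_{1jk}f_{0ik}}=R_k(i,j).$$

This family has a monotone likelihood ratio, so $T$ is stochastically no larger than $T_{\psi^*}$, where $\psi^*=\max_kR_k$. If $\psi_L>\psi^*$, the upper tail probability of $T_{\psi^*}$ at $T$ is at most $\alpha/2$. That event has probability at most $\alpha/2$. In the same way, $\mathbb P(\psi_U<\min_kR_k)\le\alpha/2$.

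By Lemma 1 and Definition 3, $B$ is nonincreasing in $\sigma$. Hence $\widehat C\ge\max_kC_k$ with probability at least $1-\beta$. Outside these three exceptional events, (2) gives both inequalities. ∎
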